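# Hidden Shortcuts: Tight Approximation Limits for Hard-Constrained Steering of Log-Concave Flow-Matching Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flow-matching model can be made to satisfy hard constraints by adding a control to its sampler and minimizing the control energy under a terminal constraint. HardFlow and its successors solve surrogates of this problem and bound the resulting loss. In this paper, we ask how small that loss can be made by any efficient method. We consider exact flow models with a Gaussian source, the linear scheduler, $N$ uniform Euler steps, and data whose negative log-density has Hessian between $I/2$ and $\kappa I/2$. We prove that the best approximation ratio attainable with polynomially many model evaluations is $\Theta(K)$, where $K=\min\{N,\sqrt\kappa\}$. One constrained solve and $2N$ evaluations attain this ratio. For large $K$, improving on it by more than a constant factor takes $\exp(\Omega(\sqrt d/K^2))$ exact evaluations in high dimension $d$. Such an improvement is also NP-hard under randomized reductions when the density is given explicitly. Both lower bounds use a single linear inequality, no terminal cost, and random initial noise. If at least 49% of the data must be feasible, polynomial-query algorithms still lose a factor $\Omega(K/\log K)$.

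**Index Terms**—Flow matching, constrained sampling, trajectory optimization, log-concave distributions, query complexity, hardness of approximation.

## I. Introduction

Flow-matching models [2] generate samples by integrating a velocity field from noise to data. Many applications require every sample to lie in a feasible set. Li, Alim, and Azizan [1] cast this requirement as trajectory optimization: perturb the velocity so that the last state is feasible, and pay for the energy of the perturbation. Their algorithm, HardFlow, replaces the full problem by one-step problems that constrain the posterior mean of the final sample. Their analysis bounds the errors of these replacements.

It is natural to try to reduce these errors through longer horizons, better terminal predictors, or more solver iterations. ConicFlow [3] follows this route and proves convergence to the optimum when the velocity field is affine. To our knowledge, no result says how close an efficient method can come for a nonlinear field.

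We answer this question for strongly log-concave data. The setting looks favorable. The flow is Lipschitz with dimension-free constants, the posterior mean is invertible, and HardFlow's fixed-point map is a contraction. If the constraint is a half-space, the constrained data law is again log-concave. Nevertheless, in the worst case no efficient method beats a single projection of the uncontrolled sample, spread over the last few steps, by more than a constant factor.

The obstruction is a *hidden shortcut*. A small early control can raise a high-frequency statistic of the sample. Gaussian noise erases this statistic from the posterior during almost the entire run. Near the terminal time it reappears, and the model's own velocity then carries the sample into the feasible set. The shortcut is much cheaper than pushing against the constraint, but finding it can encode a hard search problem. With $K=\min\{N,\sqrt\kappa\}$ larger than an absolute constant, our contributions are as follows.

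- We give a Jacobian-free algorithm with approximation ratio $36K$ for every closed feasible set and every continuous nonnegative terminal cost. It solves one constrained subproblem (Theorem 1).
- We prove that, for one half-space and random initial noise, a ratio below $cK$ needs $\exp(\Omega(\sqrt d/K^2))$ queries. The queries return the exact velocity and its exact Jacobian (Theorem 2).
- We prove that the ratio $cK$ is NP-hard to attain, under randomized reductions, when a formula for the data density is supplied (Theorem 3).
- We show that the difficulty persists when at least 49% of the data is feasible. Polynomial-query algorithms then lose a factor $\Omega(K/\log K)$, and every ratio $K^\theta$ with $\theta<1$ is NP-hard when $N$ and $\kappa$ are part of the input (Theorems 2 and 3).

## II. Related Work

We review control formulations of guidance, then hardness results, and then the sources of our techniques. Table I summarizes the closest results.

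**Optimal control of flow models.** OC-Flow [4] optimizes a terminal reward against control energy. HardFlow [1] adds hard terminal constraints and bounds the loss of its receding-horizon scheme, assuming that the proxy constraints do not exclude optimal successor states. Webber et al. [5] prove optimality of receding-horizon control when each subproblem is solved exactly, and Huang et al. [6] analyze a greedy scheme based on flow maps. ConicFlow [3] bounds both horizon error and solver error for affine dynamics. These are guarantees for particular schemes, whereas our lower bounds apply to all algorithms.

**Hardness of guided sampling.** Gupta et al. [7] derive hardness of posterior sampling from one-way functions. Moitra, Risteski, and Rohatgi [8] prove hardness for a rank-one quadratic reward, and show in [9] that Wasserstein alignment with concave rewards is tractable. These lower bounds concern sampling a tilted law, and their data are not log-concave. In our instances the conditional law is log-concave, so it can be sampled approximately in polynomial time [10]. The hardness comes from the control objective.

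**Techniques.** Jacobian bounds for heat flows of log-concave measures are due to Kim and Milman [11] and Mikulincer and Shenfeld [12]. Gao, Li, and Li [13] use bounds on the flow Jacobian to compare control energy with terminal displacement. Our upper bound applies this idea to post-hoc projection [14]. Hiding one of many disjoint bumps is classical in oracle complexity [15]. The diffusion lower bounds of Xun and Price [16] allow the oracle to err. To handle an exact oracle, we perturb the density itself and use the adaptive-sensing argument of Arias-Castro, Candès, and Davenport [17]. Moving a statistic through many tiny coordinate changes is familiar from adversarial examples [18]. The main new ingredient is the log-concave construction in Section VI.

**TABLE I.** Closest results.

| Work | Setting | Result |
|---|---|---|
| HardFlow [1] | Proxy constraints retain optimal successors | Additive bound for one scheme |
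| ConicFlow [3] | Affine velocity, convex constraints | Convergence to the optimum |
| [7], [8] | Data not log-concave | Tilted sampling is hard |
| This paper | Strongly log-concave data, one half-space | Best polynomial-query ratio is $\Theta(\min\{N,\sqrt\kappa\})$ |

## III. Background

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mu$ be independent, and set $X_t=tX_1+(1-t)X_0$. For $t<1$, the posterior mean and the exact velocity field are
$$\mathcal M_t(x)=\mathbb E[X_1\mid X_t=x],\qquad v_t(x)=\frac{\mathcal M_t(x)-x}{1-t}.$$
We use the grid $t_i=i\Delta t$ with $\Delta t=1/N$. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal P_\kappa$ be the class of laws with density proportional to $e^{-V}$, where $V\in C^2$ and
$$\tfrac12 I\preceq\nabla^2V\preceq\tfrac\kappa2 I .$$
Throughout, $N\ge5$, $\kappa\ge5$, and $K=\min\{N,\sqrt\kappa\}$.

For scalar data $\mathcal N(0,s^2)$, the velocity is $\ell_s(t)x$, where
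$$\rho_s(t)=\sqrt{(1-t)^2+s^2t^2},\qquad \ell_s=\dot\rho_s/\rho_s .$$
Define
$$P_i(s)=\prod_{j=i}^{N-1}\bigl(1+\ell_s(t_j)\Delta t\bigr),\qquad q_i(s)=\frac{P_{i+1}(s)\,s^2(1-t_i)\Delta t}{\rho_s(t_i)^2},\qquad \tau_i(s)=\frac{s^2t_i}{\rho_s(t_i)^2P_i(s)} .$$
Thus $P_i(s)$ propagates a state from step $i$ to the end, and $P_N(s)=1$.

**Lemma 1 (Gaussian propagators).** *We have $|\ell_s|\le s+1/s$. If $N\ge2(s+1/s)$, then*
$$\frac{0.6\,s}{\rho_s(t_i)}\le P_i(s)\le\frac{s}{\rho_s(t_i)},\qquad 0\le1-\tau_i(s)\le\frac{(1-t_i)^2}{\rho_s(t_i)^2},$$
$$\sum_{i<N}P_{i+1}(s)^2\Delta t\le3s,\qquad \sum_{i<N}q_i(s)\le2s^2 .$$

**Lemma 2 (Jacobian bounds; cf. [11], [12]).** *If $\mu\in\mathcal P_\kappa$, then $\nabla v_t$ is symmetric and*
$$\ell_{\sqrt{2/\kappa}}(t)\,I\preceq\nabla v_t\preceq\ell_{\sqrt2}(t)\,I .$$
*In particular, $\|\nabla v_t\|\le\sqrt\kappa$.*

All proofs are given in Appendix A.

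## IV. Problem Formulation

We study the discrete-time formulation against which HardFlow is measured, namely Problem 2 of [1].

**Problem 1 (Hard-constrained steering).** *Given an initial state $x_0$, a nonempty closed set $\mathcal S$, a continuous cost $C\ge0$, and $\lambda_{\rm oc}>0$, solve*
$$\begin{aligned}\min_u\quad&\mathcal J(u)=C(x_N)+\lambda_{\rm oc}\,\mathcal E(u),\qquad \mathcal E(u)=\tfrac12\sum_{i<N}\|u_i\|^2\Delta t,\\ \text{s.t.}\quad&x_{i+1}=x_i+v_{t_i}(x_i)\Delta t+u_i\Delta t,\qquad x_N\in\mathcal S .\end{aligned}$$

We write $\mathcal J^*$ for the optimal value. In the lower bounds, $C=0$, $\lambda_{\rm oc}=1$, the set $\mathcal S$ is a half-space, and $x_0\sim\mathcal N(0,I_d)$ is independent of the instance.

A *query algorithm* knows $N,\kappa,\mathcal S,C,\lambda_{\rm oc}$, and $x_0$. A query at any $(t,x)\in[0,1)\times\mathbb R^d$ returns $v_t(x)$ and $\nabla v_t(x)$ exactly. The algorithm may be adaptive and randomized, and its other computation is free. This model covers rollouts, restarts, adjoint methods, and model predictive control with any horizon.

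## V. Algorithm Design

In this section, we give the algorithm that our lower bounds match. It solves one subproblem of the type used by HardFlow, centered at the uncontrolled sample. It then reaches the solution along a short ramp.

> **Algorithm 1: Solve once, then track**
>
> 1. Run the uncontrolled sampler from $x_0$ to obtain $\bar x_0,\dots,\bar x_N$.
> 2. Compute $\hat x\in\operatorname{argmin}_{x\in\mathcal S}\ C(x)+4K\lambda_{\rm oc}\|x-\bar x_N\|^2$.
> 3. Set $D=\hat x-\bar x_N$, $m=\lceil N/\sqrt\kappa\rceil$, and $x_i=\bar x_i+\frac{(i-N+m)_+}{m}D$.
> 4. Output $u_i=0$ for $i<N-m$, and $u_i=\frac{D}{m\Delta t}+v_{t_i}(\bar x_i)-v_{t_i}(x_i)$ otherwise.

When $C=0$ and $N\le\sqrt\kappa$, this is exactly post-hoc projection.

**Theorem 1.** *For every $\mu\in\mathcal P_\kappa$ and every $x_0$, Algorithm 1 uses at most $2N$ velocity evaluations and returns a feasible control with $\mathcal J(u)\le36K\,\mathcal J^*$.*

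**Remark 1.** HardFlow, run on the second half of the steps as is the default in [1], does not attain a ratio $O(K)$. Take $\mu=\mathcal N(0,1)\in\mathcal P_5$, $\mathcal S=[0,\infty)$, $C=0$, and $\bar x_N<0$. The first correction occurs at some $t_i\ge1/2$ and displaces the state by $t_i\tau_i(1)|\bar x_N|\ge|\bar x_N|/4$. Its energy is at least $N\bar x_N^2/32$. Algorithm 1 spends at most $4\sqrt5\,\bar x_N^2$, so HardFlow's ratio grows linearly in $N$ while $K=\sqrt5$.

## VI. Theoretical Analysis

In this section, we show that Theorem 1 is optimal up to a constant factor. We first embed a search problem into Problem 1, and then derive the two lower bounds.

For an integer $B\ge1$, a *$B$-trigger* is a $C^2$ function $b:\mathbb R^k\to[0,1]$ with $\|\nabla b\|,\|\nabla^2b\|\le B$ that vanishes outside the shell $\{1/2\le\|y\|\le2\}$. The search problem is to distinguish $b\equiv0$ from the case that $b(y^*)=1$ for some unit vector $y^*$.

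Let $g(y_0)=1/(1+e^{y_0})$. Let $\chi(0)=\chi'(0)=0$, where $\chi''$ equals $0$ on $[0,\frac14]\cup[3,\infty)$, equals $8$ on $[\frac12,2]$, and is linearly interpolated in between. Define
$$f(y_0,y)=\chi(\|y\|)+\frac{g(y_0)\,b(y)}{2B}.$$
There is an absolute integer $A\ge1$ that bounds $\|\nabla f\|$ and $\|\nabla^2f\|$ for all triggers. Fix the constants
$$r=\frac1{36B},\qquad L=\frac{10}r,\qquad \varepsilon=\frac1{100AL^2},$$
and the parameters
$$\omega=\Bigl\lfloor\frac{rK}4\Bigr\rfloor,\quad \sigma=\frac1\omega,\quad R=L\sqrt k,\quad n=R^2\omega^4,\quad d=1+kn,\quad \beta_*=\frac{\varepsilon r^2R}{5000B}.$$
**From now on we assume $K\ge K_0$ and $k\ge k_0\log K$**, where $K_0$ and $k_0$ are sufficiently large and depend only on $B$. In particular, $\beta_*\ge10$.

Write $x=(z,w)\in\mathbb R\times\mathbb R^{k\times n}$. Define $k$ high-frequency features and a potential by
$$\phi_j(w)=\frac1{\sqrt n}\sum_{l=1}^n\sin(\omega w^{jl}),\qquad Y(x)=\frac{(\omega z,\ \phi(w))}{R},\qquad H(x)=\varepsilon R^2f(Y(x)).$$
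Call $U\in C^2(\mathbb R^d)$ *negligible* if $|U|,\|\nabla U\|,\|\nabla^2U\|\le\sigma$. For a trigger $b$ and a negligible $U$, the data law and feasible sets are
$$\mu_{b,U}(dx)\propto\exp\Bigl(-\tfrac12\omega^2z^2-\tfrac12\|w\|^2-H(x)-U(x)\Bigr)dx,\qquad \mathcal S_\beta=\{z\ge\beta\sigma\}.\tag{1}$$

The convex term $\chi$ absorbs the negative curvature of the trigger. The large block length $n$ absorbs that of the sines.

**Proposition 1.** *We have $\mu_{b,U}\in\mathcal P_\kappa$ and $\mu_{b,U}(\mathcal S_0)\ge0.49$.*

If the trigger vanishes, the control must push the narrow coordinate $z$ directly. Moving it by one standard deviation costs energy of order $\sigma$.

**Proposition 2.** *Suppose $b\equiv0$. With probability at least $0.999$ over $x_0$, every control that reaches $\mathcal S_{\beta_*}$ has energy at least $T_*=\beta_*^2\sigma/24$. With probability at least $0.43$, every control that reaches $\mathcal S_0$ has energy at least $T_0=\sigma/2400$.*

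Moving a feature by one unit costs only order $\sigma^2$, because it requires a displacement of order $\sigma$ in the wide coordinates $w$. The next proposition shows that the flow converts this cheap motion into motion of $z$.

**Proposition 3.** *There is a set $\mathcal G$ of initial states, of probability at least $0.999$ and independent of $b$ and $U$, with the following property. If $x_0\in\mathcal G$ and $b(y^*)=1$ for a unit vector $y^*$, then some control of energy at most $E_*=20R^2\sigma^2$ reaches $\mathcal S_{\beta_*}\subset\mathcal S_0$. This control acts only on $w$, and only before time $1/2$.*

Consequently, for some $c>0$ depending only on $B$,
$$T_*>2cK\,E_*,\qquad T_0>2(cK/k)\,E_* .\tag{2}$$

We first use a trigger whose location is hidden. Below, probabilities are over $x_0$ and the algorithm's randomness.

**Theorem 2.** *There are absolute constants $c,c',K_0,k_0>0$ such that the following holds. Let $K\ge K_0$, and let $k\ge k_0\log K$ be an integer. There are a dimension $d\le c'k^2K^4$ and half-spaces $\mathcal S,\mathcal S'\subset\mathbb R^d$ such that every algorithm making at most $e^{k/4}$ queries satisfies both statements below, with $C=0$.*

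*(a) Suppose its control reaches $\mathcal S$ with probability at least $1-p$ for every $\mu\in\mathcal P_\kappa$. Then, for some $\mu\in\mathcal P_\kappa$,*
$$\Pr\bigl[\mathcal J(u)>cK\,\mathcal J^*\bigr]\ge0.99-p .$$

*(b) Suppose its control reaches $\mathcal S'$ with probability at least $1-p$ for every $\mu\in\mathcal P_\kappa$ with $\mu(\mathcal S')\ge0.49$. Then, for some such $\mu$,*
$$\Pr\bigl[\mathcal J(u)>(cK/k)\,\mathcal J^*\bigr]\ge0.4-p .$$

Methods that guarantee feasibility, such as HardFlow, have $p=0$. The query bound is $\exp(\Omega(\sqrt d/K^2))$. In (b), a budget polynomial in $d$ is covered by $k=O(\log K)$, which gives the ratio $\Omega(K/\log K)$. Rejection sampling from the same $\mu$ needs only about two draws on average.

Next, we let the algorithm see the whole model. An *explicit instance* gives $V$ as an arithmetic circuit with rational constants, whose gates may also compute $\sin$, $\exp$, square roots, and fixed piecewise polynomials. The algorithm may read $x_0$ to any precision, and it outputs a rational control.

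**Theorem 3.** *There are absolute constants $c,K_0>0$ such that each task below, with $C=0$, admits no randomized polynomial-time algorithm with success probability $0.9$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(a) Fix $N,\kappa$ with $K\ge K_0$. Given an explicit $\mu\in\mathcal P_\kappa$, a half-space $\mathcal S$, and a random $x_0$, return a feasible control with $\mathcal J(u)\le cK\,\mathcal J^*$.*

*(b) Fix $\theta<1$. Given $N,\kappa$ in unary, an explicit $\mu\in\mathcal P_\kappa$, a half-space with $\mu(\mathcal S)\ge0.49$, and a random $x_0$, return a feasible control with $\mathcal J(u)\le K^\theta\mathcal J^*$.*

**Remark 2.** The proof of Lemma 2 shows that, for $0<t<1$, the spectrum of $t\nabla\mathcal M_t$ lies in a compact subinterval of $(0,1)$. Hence $\mathcal M_t$ is Lipschitz and invertible, and HardFlow's map $x\mapsto x+t(y-\mathcal M_t(x))$ is a contraction. These regularity assumptions of [1] therefore cannot support an approximation ratio $o(K)$ for any efficient surrogate. This does not contradict Theorem 1 of [1], which is additive and also assumes that the proxy constraints retain optimal successor states.

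**Remark 3.** For Gaussian data, a half-space, and $C=0$, Problem 1 is a convex quadratic program. The instances in Theorem 3 are within $e^{-k}$ of a Gaussian in total variation. Indeed, they have $U=0$ and $H\ge0$, and by (5) in the appendix, $H$ vanishes outside a set of Gaussian measure $e^{-k}$. Tractability in the affine case therefore does not extend to nearly Gaussian log-concave data.

## VII. Limitations and Future Work

First, our results concern the value of the control objective. They do not say that projection produces good samples, and they do not dispute the experiments in [1], [3]. The shortcut passes through a region of very small data probability, which suggests studying objectives that charge for such excursions.

Second, the lower bounds are worst-case statements with small, unoptimized constants. They use dimension of order $k^2K^4$, and lower dimensions remain open. We also do not treat other schedulers, sources, or time grids.

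Third, the upper and lower bounds match in the query model. When a constant fraction of the data is required to be feasible, a logarithmic gap remains.

## VIII. Conclusion

For exact flow-matching models of data in $\mathcal P_\kappa$, the best polynomial-query approximation ratio for HardFlow's trajectory optimization problem is $\Theta(\min\{N,\sqrt\kappa\})$. One constrained solve attains it. Longer horizons, exact rollouts, and exact derivatives cannot improve its order, even for a single linear constraint at random initial noise. Stronger guarantees will need assumptions beyond log-concavity and smoothness, or a different objective.

## Appendix A: Proofs for Theoretical Results

### A. Proof of Lemma 1

Write $(1-t,st)=\rho_s(t)(\cos\vartheta(t),\sin\vartheta(t))$, so that $\vartheta$ increases from $0$ to $\pi/2$. We have $\rho_s^2\ge s^2/(1+s^2)$, $|\dot\rho_s|\le\sqrt{1+s^2}$, and $\dot\vartheta=s/\rho_s^2$. Hence both $|\ell_s|$ and $\dot\vartheta$ are at most $s+1/s$.

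Abbreviate $\varrho_i=\rho_s(t_i)$ and $\Delta\vartheta_i=\vartheta(t_{i+1})-\vartheta(t_i)$. The assumption on $N$ gives $\Delta\vartheta_i\le1/2$ and $\varrho_i/\varrho_{i+1}\le e^{1/2}$. The inner and cross products of consecutive vectors $(1-t_i,st_i)$ give
$$1+\ell_s(t_i)\Delta t=\frac{\varrho_{i+1}}{\varrho_i}\cos\Delta\vartheta_i,\qquad \sin\Delta\vartheta_i=\frac{s\Delta t}{\varrho_i\varrho_{i+1}} .$$
Thus $P_i=(s/\varrho_i)\Pi_i$, where $\Pi_i=\prod_{j\ge i}\cos\Delta\vartheta_j$ satisfies
$$1\ge\Pi_i\ge1-\tfrac12\sum_j\Delta\vartheta_j^2\ge1-\pi/8>0.6 .$$

We also have $\Pi_i\ge\cos\sum_{j\ge i}\Delta\vartheta_j=\sin\vartheta(t_i)$. Therefore $\tau_i=\sin\vartheta(t_i)/\Pi_i$ lies in $[\sin\vartheta(t_i),1]$, and $1-\tau_i\le\cos^2\vartheta(t_i)$.

Finally, $P_{i+1}^2\Delta t\le e^{1/2}s\sin\Delta\vartheta_i$. Since $1-t_i\le\varrho_i$, we have $q_i\le s^2\sin\Delta\vartheta_i$. The two sums follow from $\sum_i\sin\Delta\vartheta_i\le\pi/2$. ∎

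### B. Proof of Lemma 2

Differentiating the posterior mean gives
$$\nabla\mathcal M_t(x)=\frac{t}{(1-t)^{2}}\operatorname{Cov}(X_1\mid X_t=x).$$
The posterior potential has Hessian $\nabla^2V+t^2(1-t)^{-2}I$. A law whose potential has Hessian between $aI$ and $a'I$ has covariance between $I/a'$ and $I/a$, by the Cramér–Rao and Brascamp–Lieb [19] inequalities. With $s_-=\sqrt{2/\kappa}$ and $s_+=\sqrt2$, this yields
$$\frac{ts_-^2}{\rho_{s_-}(t)^2}I\preceq\nabla\mathcal M_t\preceq\frac{ts_+^2}{\rho_{s_+}(t)^2}I .$$
Now use $(ts^2/\rho_s^2-1)/(1-t)=\ell_s(t)$. The last claim holds because $s_\pm+1/s_\pm\le\sqrt\kappa$ for $\kappa\ge5$. ∎

### C. Proof of Theorem 1

The output control generates the states in Step 3, so $x_N=\hat x\in\mathcal S$. If $N\le\sqrt\kappa$, then $m=1$ and $\mathcal E(u)=N\|D\|^2/2$. Otherwise $1/\sqrt\kappa\le m\Delta t\le2/\sqrt\kappa$, and Lemma 2 gives $\|u_i\|\le2\sqrt\kappa\|D\|$. In both cases, $\mathcal E(u)\le4K\|D\|^2$.

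Since $\nabla\mathcal M_t\succeq0$ and $\Delta t\le1-t_i$, we have
$$0\preceq I+\Delta t\,\nabla v_{t_i}\preceq\bigl(1+\ell_{\sqrt2}(t_i)\Delta t\bigr)I .$$
Let $u'$ be any feasible control, with endpoint $x'$. By Cauchy–Schwarz and Lemma 1,
$$\|x'-\bar x_N\|^2\le\Bigl(\sum_iP_{i+1}(\sqrt2)\,\|u_i'\|\Delta t\Bigr)^2\le6\sqrt2\,\mathcal E(u')\le9\,\mathcal E(u').$$
The choice of $\hat x$ now gives
$$\mathcal J(u)\le C(x')+4K\lambda_{\rm oc}\|x'-\bar x_N\|^2\le36K\,\mathcal J(u').\qquad∎$$

### D. Proof of Proposition 1

The function $\chi(\|y\|)$ is convex. On the shell its Hessian is at least $I$, since $\chi''(s)\ge1$ and $\chi'(s)\ge s$ for $s\in[\frac12,2]$. The Hessian of $gb/(2B)$ has norm at most $1$ and vanishes off the shell. Hence
$$\nabla^2f\succeq\operatorname{diag}(-1,0,\dots,0).$$

The gradients $\nabla\phi_j$ have disjoint supports and norm at most $\omega$. Therefore
$$\phi\text{ is }\omega\text{-Lipschitz},\qquad Y\text{ is }(\omega/R)\text{-Lipschitz},\qquad\|\nabla H\|\le\varepsilon AR\omega.\tag{3}$$
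By the chain rule,
$$\nabla^2H=\varepsilon R^2\,(\nabla Y)^{\!\top}\nabla^2f\,\nabla Y+\varepsilon R\sum_{j=1}^k\partial_jf\,\nabla^2\phi_j .$$
The first term lies between $\operatorname{diag}(-\varepsilon\omega^2,0,\dots,0)$ and $\varepsilon A\omega^2I$. The second is diagonal, with entries of size at most $\varepsilon RA\omega^2/\sqrt n=\varepsilon A$. Since $\varepsilon A\le1/4$ and $\sigma\le1/4$, the potential in (1) has Hessian between $I/2$ and $2\omega^2I\preceq\kappa I/2$.

Finally, $H$ is nonincreasing in $z$. Comparing the densities at $(z,w)$ and $(-z,w)$ gives $\mu_{b,U}(\mathcal S_0)\ge1/(1+e^{2\sigma})\ge0.49$. ∎

### E. Proof of Proposition 2

We first derive an exact recursion that holds for every trigger. Since $N\ge4\omega/r$, Lemma 1 applies with $s=\sigma$ and with $s=1$. Along a controlled trajectory $x_i=(z_i,w_i)$, define
$$\zeta_i=P_i(\sigma)z_i,\qquad \xi_i=P_i(1)w_i,\qquad \eta_i=\frac{1-t_i}{\rho_1(t_i)}\in\bigl[1-t_i,\ \sqrt2(1-t_i)\bigr].$$

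Let $\pi_i$ be the law of $X_1$ given $X_{t_i}=x_i$. Let $\gamma_i$ be the same posterior when $H$ and $U$ are removed from (1). Then $\pi_i\propto e^{-H-U}\gamma_i$. The law $\gamma_i$ is a product Gaussian with the following marginals:

- $w\sim\mathcal N(\tau_i(1)\xi_i,\ \eta_i^2I)$;
- $z$ has mean $\tau_i(\sigma)\zeta_i$ and variance $\sigma^2(1-t_i)^2/\rho_\sigma(t_i)^2\le\eta_i^2$.

Integration by parts gives $\mathbb E_{\pi_i}X=\mathbb E_{\gamma_i}X-\operatorname{Cov}(\gamma_i)\,\mathbb E_{\pi_i}\nabla(H+U)$. Substituting this into the Euler step yields
$$\begin{aligned}\zeta_{i+1}&=\zeta_i+P_{i+1}(\sigma)\,u_i^z\Delta t-q_i(\sigma)\,\mathbb E_{\pi_i}\partial_z(H+U),\\ \xi_{i+1}&=\xi_i+P_{i+1}(1)\,u_i^w\Delta t-q_i(1)\,\mathbb E_{\pi_i}\nabla_w(H+U).\end{aligned}\tag{4}$$

If $b\equiv0$, then $\partial_zH=0$. Summing (4) and applying Lemma 1 gives
$$z_N=\zeta_N\le\zeta_0+\sqrt{6\sigma\,\mathcal E(u)}+2\sigma^3 .$$
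Reaching $\mathcal S_\beta$ therefore requires
$$\mathcal E(u)\ge\frac{(\beta\sigma-\zeta_0-2\sigma^3)_+^2}{6\sigma}.$$

The variable $\zeta_0$ is a centered Gaussian with standard deviation in $[0.6\sigma,\sigma]$. With probability at least $0.999$ we have $\zeta_0\le4\sigma$, which gives the bound $T_*$ because $\beta_*\ge10$. With probability at least $0.43$ we have $\zeta_0\le-\sigma/10$, which gives the bound $T_0$. ∎

### F. Proof of Proposition 3

We keep the notation of the previous proof.

**Step 1: Typical initial states.** Let $w$ have independent coordinates. For a unit vector $a$, Hoeffding's inequality gives $\Pr[\langle a,\phi(w)-\mathbb E\phi(w)\rangle>s]\le e^{-s^2/2}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^k$ points. Since $rR=10\sqrt k$, we obtain
$$\Pr\bigl[\|\phi(w)-\mathbb E\phi(w)\|>rR/2\bigr]\le5^ke^{-25k/8}\le e^{-k}.\tag{5}$$

Let $\mathcal G$ be the set of initial states that satisfy three conditions:

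- (G1) $|\zeta_0|\le4\sigma$.
- (G2) For every $j$, we have $\frac1n\sum_l(\xi_0^{jl})^2\le4$ and $\bigl|\frac1n\sum_l\cos(2\omega\xi_0^{jl})\bigr|\le r$.
- (G3) For every $\tau\in[0,1]$, we have $\|\phi(\tau\xi_0)\|\le rR$.

Condition (G1) fails with probability below $10^{-4}$.

The coordinates of $\xi_0$ are independent centered Gaussians with standard deviation in $[0.6,1]$. Thus $0\le\mathbb E\cos(2\omega\xi_0^{jl})\le e^{-0.72\omega^2}\le r/2$. By the chi-square and Hoeffding tail bounds, (G2) fails with probability at most $k(e^{-n/2}+2e^{-nr^2/8})$.

On (G2), the map $\tau\mapsto\phi(\tau\xi_0)$ has Lipschitz constant at most $2\omega\sqrt{kn}=2L\omega^3k$. By symmetry, $\mathbb E\phi(\tau\xi_0)=0$ for each $\tau$. Applying (5) on a grid of spacing $1/(L\omega^3k)$ shows that (G2) holds and (G3) fails with probability at most $(L\omega^3k+1)e^{-k}$. Altogether, $\Pr[\mathcal G]\ge0.999$.

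**Step 2: The control.** Fix $x_0\in\mathcal G$ and define
$$\delta^{jl}=\frac{2R\sigma\,y_j^*}{\sqrt n}\cos(\omega\xi_0^{jl}),\qquad\text{so that}\quad\|\delta\|\le2R\sigma .$$
Let $m=\lfloor N/2\rfloor$. Set $u_i^w=\delta/(m\Delta t\,P_{i+1}(1))$ for $i<m$, and set all other controls to zero. Since $P_{i+1}(1)\ge0.6$ and $m\Delta t\ge1/3$,
$$\mathcal E(u)\le\frac{\|\delta\|^2}{0.24}\le20R^2\sigma^2 .$$
By (4),
$$\xi_i=\xi_0+\min\{i/m,1\}\,\delta+e_i,\qquad e_i=-\sum_{i'<i}q_{i'}(1)\,\mathbb E_{\pi_{i'}}\nabla_w(H+U).$$

**Step 3: The flow preserves the shift.** We prove by induction that
$$\|e_i\|\le rR\sigma\qquad\text{for all }i.\tag{6}$$
The Gaussian characteristic function gives
$$\mathbb E_{\gamma_i}\phi=e^{-\omega^2\eta_i^2/2}\,\phi(\tau_i(1)\xi_i).\tag{7}$$

Call step $i$ *early* if $1-t_i>3\sigma$. Suppose that (6) holds at an early step. By (G3) and (3),
$$\|\phi(\tau_i(1)\xi_i)\|\le rR+2R+rR\le3R .$$
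Hence (7) has norm at most $3e^{-9/2}R<R/8$, and (5) gives $\gamma_i(\|\phi\|>R/4)\le e^{-k}$.

On $\{\|\phi\|\le R/4\}$, both $H$ and $\nabla H$ vanish. Since $H\ge0$ everywhere,
$$\pi_i(\|\phi\|>R/4)\le\frac{e^{2\sigma}e^{-k}}{1-e^{-k}}\le3e^{-k}.$$
It follows that $\|\mathbb E_{\pi_i}\nabla H\|\le3e^{-k}\varepsilon AR\omega$.

Now assume (6) at all steps before $i$. There are three contributions to $\|e_i\|$.

- At early steps, $H$ contributes at most $6e^{-k}\varepsilon AR\omega\le\varepsilon AR\sigma$, since the weights $q_{i'}(1)$ sum to at most $2$.
- There are at most $3\sigma N$ other steps, and each has $q_{i'}(1)\le3(1-t_{i'})\Delta t\le9\sigma\Delta t$. By (3), $H$ contributes at most $27\varepsilon AR\sigma$ at these steps.
- Over all steps, $U$ contributes at most $2\sigma$.

The total is at most $(28\varepsilon AR+2)\sigma\le rR\sigma$. This proves (6).

**Step 4: The features reappear.** Let $\mathcal I=\{i:r\sigma/2\le1-t_i\le r\sigma\}$. Fix $i\in\mathcal I$ and write $\tau=\tau_i(1)$. Then $i\ge m$, $\omega^2\eta_i^2\le2r^2$, and $1-\tau\le2r^2\sigma^2$. Taylor's theorem gives
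$$\phi_j(\tau(\xi_0+\delta))=\phi_j(\tau\xi_0)+\tau\nu_jRy_j^*+\mathrm{rem}_j,$$
where
$$\nu_j=\frac2n\sum_l\cos(\omega\tau\xi_0^{jl})\cos(\omega\xi_0^{jl}),\qquad|\mathrm{rem}_j|\le\frac{2R^2(y_j^*)^2}{\sqrt n}=2R\sigma^2(y_j^*)^2 .$$

By (G2) and the identity $2\cos^2s=1+\cos2s$, we have $|\nu_j-1|\le r+4\omega(1-\tau)\le2r$. Hence $|\tau\nu_j-1|\le3r$. Also $\|\mathrm{rem}\|\le2R\sigma^2\le rR$. Combining these bounds with (G3), (3), and (6) gives
$$\|\phi(\tau\xi_i)-Ry^*\|\le6rR .$$
The prefactor in (7) is at least $1-r^2$. Therefore $\|\mathbb E_{\gamma_i}\phi-Ry^*\|\le7rR$.

Next, (4), (3), and (G1) give $|\zeta_i|\le4\sigma+2\sigma^2(\varepsilon AR\omega+\sigma)\le R\sigma$. Thus the first coordinate $\bar y_0$ of $\mathbb E_{\gamma_i}Y$ satisfies $|\bar y_0|\le1$. Under $\gamma_i$, each $\phi_j$ and $\omega z$ has variance at most $1$, so the total variance of $Y$ is at most $(k+1)/R^2\le r^2$. We conclude that
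$$\bigl(\mathbb E_{\gamma_i}\|Y-(\bar y_0,y^*)\|^2\bigr)^{1/2}\le8r .$$

To pass to $\pi_i$, we use the Gaussian transport and logarithmic Sobolev inequalities [20], [21]. For a Gaussian $\gamma$ with covariance at most $\eta^2I$, they state that
$$W_2^2(\pi,\gamma)\le2\eta^2\,\mathrm{KL}(\pi\|\gamma)\le\eta^4\,\mathbb E_\pi\Bigl\|\nabla\log\frac{d\pi}{d\gamma}\Bigr\|^2 .$$
Thus $W_2(\pi_i,\gamma_i)\le\eta_i^2(\varepsilon AR\omega+\sigma)\le rR/\omega$. Since $Y$ is $(\omega/R)$-Lipschitz,
$$\bigl(\mathbb E_{\pi_i}\|Y-(\bar y_0,y^*)\|^2\bigr)^{1/2}\le9r.\tag{8}$$

**Step 5: The flow moves $z$.** By (8) and Markov's inequality, with $\pi_i$-probability at least $3/4$ the point $Y=(y_0,y)$ is within $18r=1/(2B)$ of $(\bar y_0,y^*)$. On this event, $b(y)\ge1/2$ and $|y_0|\le2$, so $-g'(y_0)\ge1/10$. The quantity $-\partial_zH=-\varepsilon R\omega\,g'(y_0)b(y)/(2B)$ is nonnegative everywhere. Hence
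$$-\mathbb E_{\pi_i}\partial_zH\ge\frac{\varepsilon R\omega}{60B}\qquad\text{for }i\in\mathcal I .$$

Since $r\sigma N\ge4$, we have $|\mathcal I|\Delta t\ge r\sigma/4$. For $i\in\mathcal I$, both $\rho_\sigma(t_i)^2$ and $\rho_\sigma(t_{i+1})^2$ are at most $2\sigma^2$, so Lemma 1 gives $q_i(\sigma)\ge r\sigma\Delta t/10$. We sum (4) and discard the nonnegative contributions of $H$ outside $\mathcal I$:
$$z_N\ge-4\sigma+\frac{r^2\sigma^2}{40}\cdot\frac{\varepsilon R\omega}{60B}-2\sigma^3\ge(2\beta_*-5)\sigma\ge\beta_*\sigma.\qquad∎$$

### G. Proof of Theorem 2

Take $B=3000$, $\mathcal S=\mathcal S_{\beta_*}$, and $\mathcal S'=\mathcal S_0$. The dimension is $d=1+L^2k^2\omega^4\le c'k^2K^4$.

**Step 1: Disjoint triggers.** Choose a maximal $\frac14$-separated subset of the unit sphere in $\mathbb R^k$. Balls of radius $\frac12$ around its points cover $\{\frac34\le\|y\|\le\frac54\}$. By comparing volumes, it has at least $M=2^k$ points. Keep $M$ of them, $y^{(1)},\dots,y^{(M)}$, and set
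$$b_\alpha(y)=\bigl(1-100\|y-y^{(\alpha)}\|^2\bigr)_+^3 .$$
These are $B$-triggers with disjoint supports, and $b_\alpha(y^{(\alpha)})=1$.

Let $h_\alpha(x)=\varepsilon R^2g(y_0)b_\alpha(y)/(2B)$, evaluated at $(y_0,y)=Y(x)$. The calculations in the proof of Proposition 1 give
$$0\le h_\alpha\le k/100,\qquad\|\nabla h_\alpha\|\le\omega\sqrt k,\qquad\|\nabla^2h_\alpha\|\le\omega^2 .$$

**Step 2: An affine family of densities.** Let $p_0$ be the unnormalized density in (1) with $b\equiv0$ and $U=0$. For $a\in\mathbb R^M$, define
$$p_a=p_0\Bigl(1+\sum_\alpha a_\alpha(e^{-h_\alpha}-1)\Bigr).$$
The choice $a=0$ corresponds to the zero trigger. The basis vector $a=\mathbf 1_\alpha$ corresponds to $b_\alpha$.

Let $a=a^\circ+a'$, where $a^\circ\in\{0,\mathbf 1_1,\dots,\mathbf 1_M\}$ and $a'\sim\mathcal N(0,e^{-k/5}I_M)$. Call $a'$ *valid* if $\|a'\|_\infty\le e^{-k/20}$. It is invalid with probability at most $2M\exp(-e^{k/10}/2)\le0.001$.

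Write $p_a=p_{a^\circ}(1+F)$. On the support of $h_\alpha$, the function $F$ equals $a'_\alpha(1-e^{h_\alpha})$ if $a^\circ=\mathbf 1_\alpha$, and $a'_\alpha(e^{-h_\alpha}-1)$ otherwise. It vanishes off these supports. For valid $a'$,
$$|F|,\ \|\nabla F\|,\ \|\nabla^2F\|\le2k\omega^2e^{k/100-k/20}\le\sigma/4 .$$
Hence $U=-\log(1+F)$ is negligible. After normalization, $p_a$ is therefore an instance (1) with the trigger specified by $a^\circ$.

**Step 3: Exact queries are linear measurements.** The answer to a query $(t,x)$ is determined by the posterior mean and covariance. These are determined by the integrals
$$\int p_a(x')\,e^{-\|x-tx'\|^2/(2(1-t)^2)}\,Q(x')\,dx',$$
where $Q$ ranges over the at most $3d^2$ monomials of degree at most two. Each integral is a known affine function of $a$.

We can therefore simulate the algorithm with $T=3d^2\lfloor e^{k/4}\rfloor\le M$ adaptive linear measurements of $a$. If an answer is undefined or the budget is exceeded, the simulation outputs zero. This can happen only for invalid $a'$. By Gram–Schmidt and padding, we may assume that there are exactly $T$ measurement vectors $o_1,\dots,o_T$ and that they are orthonormal.

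Let $\mathbb P_0$ and $\mathbb P_\alpha$ be the laws of the transcript when $a^\circ=0$ and $a^\circ=\mathbf 1_\alpha$. The transcript includes $x_0$ and the algorithm's randomness. Given the past, the component of $a'$ orthogonal to $o_1,\dots,o_{j-1}$ is still an isotropic Gaussian. The $j$th measurement thus has conditional law $\mathcal N(\langle o_j,a^\circ\rangle,e^{-k/5})$. By the chain rule,
$$\frac1M\sum_\alpha\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)=\frac{e^{k/5}}{2M}\,\mathbb E_0\sum_{j,\alpha}\langle o_j,\mathbf 1_\alpha\rangle^2=\frac{Te^{k/5}}{2M}\le2d^2e^{-k/5}.$$
By Pinsker's inequality, some $\alpha$ satisfies $\mathrm{TV}(\mathbb P_0,\mathbb P_\alpha)\le0.001$.

**Step 4: Conclusion.** Consider part (a). Under $\mathbb P_0$, Propositions 1 and 2 and the feasibility assumption give $\mathcal E(u)\ge T_*$ with probability at least $0.998-p$. This event depends only on the transcript. It therefore has probability at least $0.997-p$ under $\mathbb P_\alpha$.

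When $a^\circ=\mathbf 1_\alpha$, Proposition 3 gives $\mathcal J^*\le E_*$ whenever $a'$ is valid and $x_0\in\mathcal G$. By (2), with probability at least $0.995-p$, the vector $a'$ is valid and $\mathcal J(u)>cK\mathcal J^*$. Averaging over $a'$ produces one fixed valid instance with the required probability.

Part (b) follows in the same way, with $T_0$ and $0.43$ in place of $T_*$ and $0.999$. Every valid instance satisfies $\mu(\mathcal S_0)\ge0.49$ by Proposition 1. ∎

### H. Proof of Theorem 3

We use the following result of Feige [22]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some rational constant $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\epsilon_0$ fraction of the clauses. By taking disjoint copies, we may assume that the number $k$ of variables is a sufficiently large perfect square.

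Fix a $C^2$ piecewise polynomial $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $F(y)$ be the expected fraction of satisfied clauses when each variable $j$ is independently true with probability $\psi(\sqrt k\,y_j)$. Each variable occurs in a $3/k$ fraction of the clauses. Hence $|\partial_jF|=O(k^{-1/2})$, and every row of $\nabla^2F$ has absolute sum $O(1)$. It follows that
$$b(y)=\psi\Bigl(\frac{F(y)-1+\epsilon_0}{\epsilon_0}\Bigr)\,\psi(2\|y\|-1)\,\psi(2-\|y\|)$$
is a $B$-trigger for an absolute constant $B$.

A satisfying assignment gives a unit vector $y^*\in\{\pm k^{-1/2}\}^k$ with $b(y^*)=1$. In the other case, $F\le1-\epsilon_0$ everywhere, so $b\equiv0$.

For part (a), use $\mu_{b,0}$ and $\mathcal S_{\beta_*}$, and put $T=T_*$. For part (b), set $N=k^{\lceil2/(1-\theta)\rceil}$ and $\kappa=N^2$, use $\mu_{b,0}$ and $\mathcal S_0$, and put $T=T_0$. In the latter case, $K^\theta\le cK/k$ for large $k$. In both cases the standing assumptions on $K$ and $k$ hold for large $k$. The instance is explicit, has polynomial size, and meets the required promises by Proposition 1.

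Draw $x_0$, generating its digits as they are requested. Run the proposed algorithm, and accept if it returns a control with $\mathcal E(u)<T$ within its time bound.

- If the formula is satisfiable, Proposition 3 and (2) give acceptance probability at least $0.9-0.001$.
- Otherwise, Proposition 2 gives rejection probability at least $0.43-0.1$, so the acceptance probability is at most $0.67$.

Independent repetitions distinguish the two cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
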